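# Second-order minimax curve estimation with an unknown error density

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear functionals of a regression curve can be estimated efficiently without knowledge of the error density. We determine how fast the efficiency bound can be approached. Suppose that the design density is bounded away from zero and infinity, and that the curve and the ratio of the zero-integral weight function to the design density have Hölder smoothness $s>3/4$. Suppose also that the errors have an exponential moment and a score of Hölder smoothness $\beta\ge2$ with bounded derivative. We prove that the minimax relative excess of the mean squared error over the efficiency bound has the exact order
$$n^{-2\beta/(2\beta+3)}+n^{-(4s-1)/(4s+1)}.$$
When the first term dominates, the asymptotic constants equal those for estimating the normalized score from directly observed errors. A single curve estimator, which uses $s$ and the error class but not the design density, attains the order for all such functionals. An extension to the partial linear model is given.

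**Key words and phrases:** Adaptive estimation; deficiency; nonparametric regression; score estimation; second-order efficiency.

## 1 Introduction

Consider $n$ independent observations from the model
$$Y=g(X)+\varepsilon, \tag{1.1}$$
where $X$ has density $p$ on $[0,1]$ and $\varepsilon$ is independent of $X$ with unknown density $f$. Write $\ell_f=-f'/f$ for the score and $\tau_f=\int\ell_f^2f$ for the Fisher information. The paper *Maximum likelihood curve estimation*, cited below as MLCE, studies the functionals
$$\theta(g)=\int_0^1\phi g,\qquad \int_0^1\phi=0 .$$
Its Theorem 3 states that, for twice differentiable $g$, $p$, $\phi$ and a sufficiently smooth $f$, an undersmoothed local likelihood estimator is efficient in the sense of Bickel et al. (1993). The asymptotic variance is $V/(n\tau_f)$, where $V=\int\phi^2/p$.

First-order results of this kind go back to Stone (1975) and Bickel (1982). For semiparametric regression they were developed by Cuzick (1992) and Schick (1993). Linton and Xiao (2007) adapt to the error law in pointwise curve estimation, and Young, Shah and Samworth (2026) use an estimated conditional score for that purpose. First-order efficiency does not say how many observations are lost by not knowing $f$ and $g$, and it does not rank the many efficient estimators.

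Two lines of work go further. Mammen and Park (1997) and Linton and Xiao (2001) derive second-order expansions for particular kernel-based adaptive estimators in location and linear regression models. Golubev and Härdle (2000) and Dalalyan, Golubev and Tsybakov (2006) obtain second-order minimax theorems in models whose noise is known to be Gaussian. The last paper, which links the second-order term to estimation of the derivative of a signal, is the closest to ours in spirit. To our knowledge, the second-order minimax risk has not been determined when the error law itself is unknown.

We determine its order for model (1.1), under the assumptions summarized in the abstract. The price of not knowing $f$ is identified through two opposite reductions. Any estimator of the normalized score $\psi_f=\ell_f/\tau_f$ yields an estimator of $\theta$, and any estimator of $\theta$ yields an estimator of $\psi_f$, with asymptotically no loss in the constant. There is also a price for not knowing $g$. It has order $n^{-(4s-1)/(4s+1)}$, and it cannot be avoided when the score is skewed, even if $f$ is known.

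Section 2 describes the estimator and Section 3 gives the main results. Section 4 treats the partial linear model, and Section 5 works out an example. Proofs are in the appendices.

## 2 Estimation

The procedure takes as input an arbitrary measurable rule $\hat\psi$ that estimates $\psi_f$ from an i.i.d. sample. Let $\mathcal S$ be the space of piecewise polynomials of degree less than $s$ on $K=\lceil n^{2/(4s+1)}\rceil$ equal cells of $[0,1]$.

Fix $m\ge4$ and form folds $D_1,\dots,D_m$ of size $N=2\lfloor n/(2m)\rfloor$, discarding the remaining observations. The *pilot fold* for $D_j$ is $D_1$ if $j\ge2$, and $D_2$ if $j=1$. The first fold other than $D_j$ and its pilot is the *calibration fold*. The other $m-3$ folds are the *training folds*. Steps 0 to 3 are carried out for each $j$.

- **Step 0.** Compute least squares fits $g_1,g_2\in\mathcal S$ on the two halves of the pilot fold. Put $\tilde g=(g_1+g_2)/2$, $v=(g_1-g_2)^2/4$ and $e_i=Y_i-\tilde g(X_i)$.

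- **Step 1.** Apply $\hat\psi$ to the training residuals, and let $F$ be their empirical distribution function. With $A=(\log n)^{1/3}$ and $b_0=n^{-1/8}$, define on $[-A,A]$
$$\ell_0(y)=\frac1{b_0}\log\frac{F(y)-F(y-b_0)}{F(y+b_0)-F(y)},\qquad \psi_0=\frac{\ell_0}{\int_{-A}^A\ell_0^2\,dF}.$$
Truncate $\psi_0$ at $\pm A^2$, and set it to zero if it is undefined. Let $\tilde\psi(y)$ be the point nearest to $\hat\psi(y)$ in $[\psi_0(y)-1/A,\psi_0(y)+1/A]$ if $|y|\le A$, and in $[-y^2,y^2]$ if $A<|y|\le\log^2n$. Otherwise let $\tilde\psi(y)=0$.

- **Step 2.** With $b=n^{-1/4}$, let $\hat\mu$, $\hat t$ and $\hat\kappa$ be the averages over the calibration fold of
$$\tilde\psi(e_i),\qquad \frac{\tilde\psi(e_i+b)-\tilde\psi(e_i-b)}{2b},\qquad \frac{\tilde\psi(e_i+b)-2\tilde\psi(e_i)+\tilde\psi(e_i-b)}{b^2}.$$
Put $\Psi=(\tilde\psi-\hat\mu)/\max(\hat t,1/2)$.

- **Step 3.** For $i\in D_j$, form the pseudo-response
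$$\tilde Y_i=\tilde g(X_i)+\Psi(e_i)-\tfrac12\hat\kappa\,v(X_i). \tag{2.1}$$

- **Final step.** Let $\hat g\in\mathcal S$ be the least squares fit to all the pseudo-responses, and put $\hat\theta=\int\phi\hat g$.

Five Gram matrices are inverted above, one for the whole sample and four for half-folds. If one of them has an eigenvalue below $1/n$ in a Lebesgue-orthonormal basis, set $\hat g=0$.

**Remark 1.** The curve $\hat g$ does not involve $\phi$ or $p$. Step 1 only protects against rare large errors of $\hat\psi$, and its constants are chosen for the proofs.

**Remark 2.** Exchanging the roles of subsamples is standard (Schick, 1986; Klaassen, 1987). The last term of (2.1) replaces the square of one pilot error by a product of two independent ones. This is related to the double cross-fitting of Newey and Robins (2018).

## 3 Large sample properties

For $k=\lceil s\rceil-1$, let $\|u\|_s$ be the sum of the supremum norms of $u,\dots,u^{(k)}$ and the Hölder seminorm of order $s-k$ of $u^{(k)}$. Fix $Q>0$ and $C_0\ge2$, and let
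$$\mathcal G=\{g+t:\|g\|_s\le Q,\ t\in\mathbb R\}.$$
For $\beta\ge2$, let $\mathcal F_\beta$ consist of the positive densities with mean zero such that
$$\|\ell_f'\|_{\beta-1}\le C_0,\qquad \int e^{|y|/C_0}f(y)\,dy\le C_0 .$$
Conditions 1–4 in Appendix A require that $p$ be bounded away from zero and infinity, that $a=\phi/p$ be nonzero with smoothness $s>3/4$, and that $g\in\mathcal G$ and $f\in\mathcal F_2$. Put $\rho=(4s-1)/(4s+1)$.

The *relative excess risk* of an estimator $T$ is
$$\mathcal E_n(T,f)=\sup_{g\in\mathcal G}\frac{n\tau_f}{V}E_{g,f}\{T-\theta(g)\}^2-1 .$$
Thus $n\mathcal E_n$ is the deficiency, in the sense of Hodges and Lehmann (1970), relative to the efficiency bound. For a rule $\hat\psi$ based on $k$ direct observations from $f_t=f(\cdot-t)$, put
$$\mathcal R_k(\hat\psi,f)=\sup_{|t|\le1}\tau_f\,E_{f_t}\int(\hat\psi-\psi_{f_t})^2f_t .$$
For $\mathcal F\subset\mathcal F_2$, denote the corresponding minimax values by $\mathcal E_n(\mathcal F)$ and $\mathcal R_k(\mathcal F)$. The infimum defining $\mathcal E_n(\mathcal F)$ is over all estimators, including those that use $p$.

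**Theorem 1** *Under Conditions 1–4, for each $m\ge4$ there are $C$ and $n_0$ such that, for all $n\ge n_0$, all rules $\hat\psi$ and all $f\in\mathcal F_2$,*
$$\mathcal E_n(\hat\theta,f)\le(1+3m^{-1/2})\,r+Cn^{-\rho},\qquad r=\mathcal R_{(m-3)N}(\hat\psi,f). \tag{3.1}$$
*Moreover,*
$$\sup_{g\in\mathcal G}nE\Big\{\hat\theta-\theta(g)-\frac1n\sum_{i=1}^na(X_i)\psi_f(\varepsilon_i)\Big\}^2\le C(r+n^{-\rho}). \tag{3.2}$$

Lemma 4 below supplies a rule with $r\to0$ uniformly on $\mathcal F_2$. For that rule, (3.2) gives asymptotic linearity with the efficient influence function, and hence the efficiency conclusion of Theorem 3 of MLCE for our estimator.

The next theorem is a converse. It is a quantitative form of the principle of Klaassen (1987) that asymptotically linear estimation requires an estimable influence function.

**Theorem 2** *Under Conditions 1–4, there is a constant $C$ with the following property. For every $n\ge2$ and every estimator $T$ there is a rule $\hat\psi$, not depending on $f$, such that*
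$$\mathcal R_{n-1}(\hat\psi,f)\le\mathcal E_n(T,f)+C/n\qquad\text{for all }f\in\mathcal F_2 .$$

**Corollary 1** *Under Conditions 1–4, for every nonempty $\mathcal F\subset\mathcal F_2$ and every $0\le\alpha<\rho$,*
$$\liminf_n n^\alpha\mathcal E_n(\mathcal F)=\liminf_n n^\alpha\mathcal R_n(\mathcal F),\qquad \limsup_n n^\alpha\mathcal E_n(\mathcal F)=\limsup_n n^\alpha\mathcal R_n(\mathcal F).$$

The order of the last term in (3.1) cannot be improved in general.

**Theorem 3** *Under Conditions 1–4, let $f\in\mathcal F_2$ satisfy $\int\ell_f^3f\ne0$. There is $c>0$ such that, for all large $n$, every estimator $T$ satisfies $\mathcal E_n(T,f)\ge cn^{-\rho}$. This holds even if $T$ uses $f$ and $p$.*

Together these results give the main theorem.

**Theorem 4** *Under Conditions 1–4, for every $\beta\ge2$,*
$$\mathcal E_n(\mathcal F_\beta)\asymp n^{-2\beta/(2\beta+3)}+n^{-(4s-1)/(4s+1)} .$$
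*This order is attained by $\int\phi\hat g$ with $m=4$ and the rule of Lemma 4. If $\beta<3s-3/4$, Corollary 1 applies with $\alpha=2\beta/(2\beta+3)$, and both limits are positive and finite.*

**Remark 3.** We require fewer derivatives of $g$, $f$, $p$ and $\phi$ than MLCE does. However, the exponential moment and the uniform bounds on the derivatives of the score are not among its stated conditions. We do not give the constants in Corollary 1 in closed form. We also do not treat $s\le3/4$, or the exact price of the unknown curve for a fixed $f$ with $\int\ell_f^3f=0$.

## 4 Applications to partial linear models

Consider the model and functional
$$Y=g(X)+Z'\gamma+\varepsilon,\qquad \theta=\phi_1'\gamma+\int\phi_2g,\qquad \int\phi_2=0,$$
for which Theorem 7 of MLCE asserts first-order efficiency. Let $M(x)=E(Z\mid X=x)$ and $\Sigma=E\,\mathrm{Cov}(Z\mid X)$, and define
$$a(x,z)=\frac{\phi_2(x)}{p(x)}+\{z-M(x)\}'\Sigma^{-1}\Big(\phi_1-\int\phi_2M\Big),\qquad V=Ea(X,Z)^2 .$$
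Enlarge $\mathcal S$ by the coordinates of $z$. Run the algorithm of Section 2, and evaluate $\theta$ at the final fit. In $\mathcal E_n$, take the supremum over $g\in\mathcal G$ and $|\gamma|\le Q$.

The conditions in Appendix B add that $Z$ is bounded, $\Sigma$ is nonsingular and $M$ has smoothness $s$.

**Theorem 5** *Under the conditions in Appendix B, Theorems 1 and 2 and Corollary 1 hold in this model. If $\phi_2\ne0$, so do Theorems 3 and 4. If $\phi_2=0$, then $\mathcal E_n(\mathcal F_\beta)\asymp n^{-2\beta/(2\beta+3)}$ for $2\le\beta\le3s-3/4$.*

## 5 Example

Take $s=2$, as in MLCE. Theorem 4 gives the following orders for the number of observations lost.

| Smoothness of the score | $n\mathcal E_n(\mathcal F_\beta)$ | Dominant cost |
|---|---|---|
| $\beta=2$ | $n^{3/7}$ | unknown $f$ |
| $\beta=5$ | $n^{3/13}$ | unknown $f$ |
| $\beta>21/4$ | $n^{2/9}$ | unknown $g$ |

The middle row corresponds to the six derivatives of $f$ that MLCE assumes with a fourth-order kernel. The centered normal mixture in its simulations belongs to $\mathcal F_\beta$ once $C_0$ is large enough. Its uniform errors are not covered by our results.

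## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.*, **10**, 647–671.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

Cuzick, J. (1992). Efficient estimates in semiparametric additive regression models with unknown error distribution. *Ann. Statist.*, **20**, 1129–1136.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, **34**, 169–201.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79.

Golubev, G. and Härdle, W. (2000). Second order minimax estimation in partial linear models. *Math. Methods Statist.*, **9**, 160–175.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.*, **41**, 783–801.

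Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. *Ann. Statist.*, **15**, 1548–1562.

Linton, O. and Xiao, Z. (2001). Second-order approximation for adaptive regression estimators. *Econometric Theory*, **17**, 984–1024.

Linton, O. and Xiao, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory*, **23**, 371–413.

Mammen, E. and Park, B. U. (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference*, **58**, 333–348.

MLCE. *Maximum likelihood curve estimation.* Manuscript.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, **14**, 1139–1151.

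Schick, A. (1993). On efficient estimation in regression models. *Ann. Statist.*, **21**, 1486–1521.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, **3**, 267–284.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Wibisono, A., Wu, Y. and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *Proc. 37th Conference on Learning Theory.*

Young, E. H., Shah, R. D. and Samworth, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.

## Appendix A: Conditions and Proofs of Theorems 1 to 4

**Conditions:**

1. The observations are i.i.d., $X$ and $\varepsilon$ are independent, and $p$ is bounded away from zero and infinity on $[0,1]$.
2. $\int\phi=0$, and $a=\phi/p$ is nonzero with $\|a\|_s<\infty$, where $s>3/4$.
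3. $g\in\mathcal G$.
4. $f\in\mathcal F_2$.

Constants may depend on $m,s,\beta,Q,C_0,p$ and $\phi$. Except in the proof of Theorem 3, all bounds are uniform in $g$, $f$ and $\hat\psi$. The letter $L$ denotes a quantity bounded by a power of $\log n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, and an event is *almost certain* if its complement has negligible probability. By the Cauchy–Schwarz inequality, such complements can be ignored for variables with polynomially bounded moments.

Put $\lambda=(K/n)^{1/2}\log^3n$. The choice of $K$ and $s>3/4$ give
$$K/n\asymp n^{-\rho},\qquad LKn^{-1/2}\to0,\qquad n^{-1}\le CK^{-2s}\le CK^{1/2}/n. \tag{A.1}$$
We write $\ell,\tau,\psi$ for $\ell_f,\tau_f,\psi_f$, and put $\kappa=\int\psi f''$. Integration by parts gives $\kappa=\int\ell^3f/(2\tau)$.

**Lemma 1** *Let $f$ be a member of $\mathcal F_2$ translated by at most one. Then $C^{-1}\le\tau\le C$ and $|\ell(y)|\le C(1+|y|)$. For $|t|\le1$ and $k=1,2,3$,*
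$$\Big|\frac{f(y-t)}{f(y)}-\sum_{j<k}\frac{(-t)^jf^{(j)}(y)}{j!\,f(y)}\Big|\le C|t|^k(1+|y|)^3e^{C|t||y|}. \tag{A.2}$$

**Proof of Lemma 1.** The score is Lipschitz and has mean zero, which gives its growth bound. Also $\tau=E\ell'(\varepsilon)\le C_0$ and $\tau\ge1/\mathrm{Var}(\varepsilon)$. We have $|f^{(j)}|\le C(1+|y|)^3f$ for $j\le3$ almost everywhere, and $f(y-t)/f(y)=\exp\int_{y-t}^y\ell$. Taylor's formula gives (A.2). ∎

For small $t$, the right side of (A.2) is $O(|t|^k)$ in $L^4(f)$. If $|t|$ is at most a negative power of $n$, it is at most $L|t|^k$ on $|y|\le\log^2n$, and the tails are negligible. For such $t$, and any $\chi$ with $|\chi(y)|\le L(1+|y|)$, it follows that
$$\int\chi^2(y)f(y-t)\,dy\le\{1+o(1)\}\int\chi^2f+\text{negligible}. \tag{A.3}$$

**Lemma 2** *Suppose that the training and calibration residuals are i.i.d. with density $f_*=f(\cdot-t)$, where $|t|\le1$. Let $\ell_*$ and $\psi_*$ correspond to $f_*$, and take norms and inner products in $L^2(f_*)$. Put $\chi=\Psi-\psi_*$, $\alpha_0=\langle\chi,1\rangle$ and $\alpha_1=\langle\chi,\ell_*\rangle$. Then*
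$$\begin{gathered}\tau E\|\chi\|^2\le\{1+o(1)\}r+C/n,\qquad E\alpha_0^2\le C/n,\\ E\alpha_1^2\le C(n^{-1}+rn^{-1/2}),\qquad E(\hat\kappa-\kappa)^2\le C(n^{-1/2}+r).\end{gathered}\tag{A.4}$$

**Proof of Lemma 2.** On $[-A-1,A+1]$ we have $f_*\ge e^{-CA^2}=n^{-o(1)}$. Since $\ell_*$ is Lipschitz, the population version of $\ell_0$ equals $\ell_*+O(b_0)$. The Dvoretzky–Kiefer–Wolfowitz inequality then shows that, almost certainly, $|\ell_0-\ell_*|\le Cn^{-1/8}$ on $[-A,A]$. By Hoeffding's inequality, almost certainly,
$$\int_{-A}^A\ell_0^2\,dF=\tau+O(n^{-1/9}+e^{-A/C}).$$
Hence, almost certainly, the intervals in Step 1 contain $\psi_*(y)$ for all $|y|\le\log^2n$. Writing $\zeta=\|\tilde\psi-\psi_*\|$, we obtain $\tau E\zeta^2\le r+\text{negligible}$, and $\zeta\le3/A$ almost certainly. The bound $|\tilde\psi|\le L$ always holds.

Condition on a training sample with $\zeta\le3/A$. By (A.2), the means of $\hat\mu$, $\hat t$ and $\hat\kappa$ are
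$$\langle\tilde\psi,1\rangle,\qquad \langle\tilde\psi,\ell_*\rangle+O(b^2),\qquad \kappa+O(\zeta+b).$$
The first and second difference quotients of $\psi_*$ are bounded. By (A.3) applied to $\tilde\psi-\psi_*$, the three variances are at most
$$C/n,\qquad C(1+\zeta^2b^{-2})/n,\qquad C(1+\zeta^2b^{-4})/n .$$
The summands of $\hat t$ are bounded by $Ln^{1/4}$, so Hoeffding's inequality gives $\hat t=1+o(1)$ almost certainly.

Decompose $\tilde\psi=\langle\tilde\psi,1\rangle+\langle\tilde\psi,\ell_*\rangle\psi_*+\psi^\perp$ orthogonally. Then $\|\psi^\perp\|\le\zeta$, and when $\hat t\ge1/2$,
$$\chi=\alpha_0+\alpha_1\psi_*+\psi^\perp/\hat t,\qquad \alpha_0=\frac{\langle\tilde\psi,1\rangle-\hat\mu}{\hat t},\qquad \alpha_1=\frac{\langle\tilde\psi,\ell_*\rangle-\hat t}{\hat t}.$$
The bounds (A.4) follow. ∎

**Lemma 3** *The bounds (A.4) remain valid if the residuals are i.i.d. with density $\bar f(y)=Ef_*\{y-d(X)\}$, where $Ed(X)=0$ and $\sup|d|\le2\lambda$.*

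**Proof of Lemma 3.** Write $\bar f=(1+u)f_*$. The linear term in (A.2) averages to zero. Therefore $|u(y)|\le L\lambda^2$ for $|y|\le\log^2n$, and $\int u\bar f=\int u^2f_*\le C\lambda^4$.

Apply Hoeffding's inequality after truncating the residuals at $\log^2n$. Under $\bar f$, the log likelihood ratio of the sample is almost certainly at most
$$\sum_iu(e_i)\le Cn\lambda^4+Ln^{1/2}\lambda^2=o(1),$$
by (A.1). Thus $E_{\bar f}H\le\{1+o(1)\}E_{f_*}H+\text{negligible}$ for every nonnegative, polynomially bounded function $H$ of the sample. All four variables in (A.4) are of this kind. ∎

**Proof of Theorem 1.** Discarding fewer than $2m$ observations is absorbed in the stated bounds, so let $n=mN$. Adding a constant to $g$ does not change $\hat\theta$, so let $\|g\|_s\le Q$. All moments of $\hat\theta$ are then polynomially bounded.

*(i) The design.* Write $\|u\|_p^2=Eu(X)^2$. Let $B$ be an $L^2(p)$-orthonormal basis of $\mathcal S$ whose elements are each supported on one cell, and let $\Pi$ be the projection on $\mathcal S$. For each of the five samples, let $\hat G$ be the empirical Gram matrix of $B$ and $\hat\Pi$ the least squares operator. We use the following properties.

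- (S1) $1\in\mathcal S$, $\dim\mathcal S\le CK$, and $\sup_x|B(x)|_1\le CK^{1/2}$.
- (S2) Both $g$ and $a$ are within $CK^{-s}$ of $\mathcal S$ in supremum norm.
- (S3) $\Pi$ is bounded in supremum norm, and so is $\hat\Pi$ whenever $\|\hat G-I\|\le1/2$.

Property (S2) is Taylor's theorem. Properties (S1) and (S3) follow cell by cell from $\sup|u|^2\le CK\|u\|_p^2$ for $u\in\mathcal S$.

With $\hat G$ from the whole sample, put
$$\mathbf v=E\,a(X)B(X),\qquad a_K=\Pi a=B'\mathbf v,\qquad \hat a=B'\hat G^{-1}\mathbf v,\qquad w_i=\hat a(X_i)/n .$$
Then $\hat\theta=\sum_iw_i\tilde Y_i$, and $\sum_iw_iu(X_i)=\theta(u)$ for $u\in\mathcal S$. In particular $\sum_iw_i=0$. Also $Ea_K(X)=0$, $\sup|a_K|\le C$ and $|\mathbf v|^2\le V$.

Let $\mathcal D$ be the event that $\|\hat G-I\|\le(K/n)^{1/2}\log n$ for all five samples, and that $|\sum_{i\in D_j}w_i|\le n^{-1/2}\log n$ for all $j$. The first requirement is almost certain, because the matrix Bernstein inequality (Tropp, 2012) gives
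$$P(\|\hat G-I\|>t)\le CKe^{-cnt^2/K},\qquad 0<t\le1 .$$
This requirement implies $\sup|\hat a-a_K|\le LKn^{-1/2}=o(1)$, and so $|w_i|\le C/n$. Given the unordered design, each fold is a simple random sample. Hoeffding's inequality for sampling without replacement therefore shows that $\mathcal D$ is almost certain.

We have $E|(\hat G-I)\mathbf v|^2\le CK/n$ and
$$\hat G^{-1}=I-(\hat G-I)+(\hat G-I)\hat G^{-1}(\hat G-I).$$
Since $n|w|^2=\mathbf v'\hat G^{-1}\mathbf v$, it follows that
$$nE(|w|^2;\mathcal D)\le V+CK/n,\qquad E(\|\hat a-a_K\|_p^2;\mathcal D)\le CK/n. \tag{A.5}$$

*(ii) An exact identity.* Fix a design in $\mathcal D$. Adding $u(X_i)$ to the responses, with $u\in\mathcal S$, adds $u$ to each pilot fit. It leaves the residuals and $v$ unchanged, and so adds $\theta(u)$ to $\hat\theta$. Taking $u=t\hat a/n$ gives
$$E\Big[\hat\theta\prod_i\frac{f(\varepsilon_i-tw_i)}{f(\varepsilon_i)}\,\Big|\,X_1,\dots,X_n\Big]=E[\hat\theta\mid X_1,\dots,X_n]+t|w|^2 .$$
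By (A.2) we may differentiate at $t=0$. The result says that
$$R=\hat\theta-\theta(g)-\sum_iw_i\psi(\varepsilon_i)$$
is conditionally orthogonal to $\sum_iw_i\psi(\varepsilon_i)$. Hence
$$E[\{\hat\theta-\theta(g)\}^2;\mathcal D]=\tau^{-1}E(|w|^2;\mathcal D)+E(R^2;\mathcal D). \tag{A.6}$$
It remains to bound the last term.

*(iii) The pilots.* Fix $j$. For $l=1,2$, write
$$\delta_l=g-g_l=(g-\hat\Pi_lg)-\nu_l,\qquad \nu_l=B'\xi_l .$$
Condition on a design whose pilot Gram matrices satisfy the bound defining $\mathcal D$. Then $\sup|g-\hat\Pi_lg|\le CK^{-s}$. The vectors $\xi_1,\xi_2$ are independent, linear in the errors and centered, with covariance at most $CI/n$. By Bernstein's inequality, their coordinates are almost certainly at most $n^{-1/2}\log^2n$ in absolute value.

Let $\mathcal P_j$ be the event that the two pilot Gram bounds hold and that $\sup|\delta_l|\le\lambda$ for $l=1,2$. It depends only on the pilot fold, and it is almost certain by (S1). Put
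$$\delta=(\delta_1+\delta_2)/2,\qquad \bar\delta=\int\delta p,\qquad d=\delta-\bar\delta,\qquad d_i=d(X_i).$$
Then
$$E(\|d\|_p^2;\mathcal P_j)\le CK/n,\qquad E(\bar\delta^2;\mathcal P_j)\le CK^{-2s}. \tag{A.7}$$
Outside the pilot fold, $e_i=\varepsilon_i+\bar\delta+d_i$. Thus, conditionally on a pilot in $\mathcal P_j$, Lemma 3 applies with $f_*=f(\cdot-\bar\delta)$. We use the notation of Lemma 2 for this $f_*$.

By (A.2),
$$q(t):=E\psi(\varepsilon+t)=t+\tfrac12\kappa t^2+O(|t|^3), \tag{A.8}$$
$$q_\chi(t):=\int\chi(y)f_*(y-t)\,dy=\alpha_0+\alpha_1t+O(\|\chi\|t^2).$$
Substituting into (2.1) gives, for $i\in D_j$,
$$\tilde Y_i-g(X_i)-\psi(\varepsilon_i)=\eta_i+\eta_i'+(\alpha_0-\bar\delta)+\tfrac12\kappa\{d_i^2-v(X_i)\}+z_i, \tag{A.9}$$
where
$$\eta_i=\chi(e_i)-q_\chi(d_i),\qquad \eta_i'=\psi(\varepsilon_i+d_i)-\psi(\varepsilon_i)-q(d_i),$$
$$|z_i|\le C\{|\alpha_1d_i|+\lambda^2\|\chi\|+\lambda^3+\lambda^2|\hat\kappa-\kappa|\}.$$

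*(iv) The remainder terms.* Call $W$ *small* if
$$nE(W^2;\mathcal D\cap\mathcal P_1\cap\mathcal P_2)\le o(1)\,r+CK/n .$$
Note that $\mathcal P_j=\mathcal P_2$ for $j\ge2$. In bounding such an expectation we may drop any of the three indicators.

First consider $\sum_iw_ig(X_i)-\theta(g)$. With $\Delta=g-\Pi g$ and $\bar z=n^{-1}\sum_iB(X_i)\Delta(X_i)$, it equals
$$\mathbf v'\bar z+\mathbf v'(\hat G^{-1}-I)\bar z-E\{(a-a_K)\Delta\}(X).$$
Here $E\bar z=0$ and $\sup|\Delta|\le CK^{-s}$. The three second moments on $\mathcal D$, multiplied by $n$, are at most $CK^{-2s}$, $LK^{2-2s}/n$ and $CnK^{-4s}$. The term is therefore small by (A.1).

Next consider the sums over $D_j$, with weights $w_i$, of the last four terms in (A.9).

(a) Given the design and the pilot, the $\eta_i'$ are independent and centered, with variances at most $Cd_i^2$. Their weighted sum is small by (A.7).

(b) By the definition of $\mathcal D$, (A.4) and (A.7), the constant $\alpha_0-\bar\delta$ contributes at most $L(n^{-1}+K^{-2s})=o(K/n)$.

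(c) We have $d^2-v=(\delta_1-\bar\delta)(\delta_2-\bar\delta)$. Fix a design in $\mathcal D$. For deterministic numbers $u_i$,
$$\Big|\sum_{D_j}w_iu_iB(X_i)\Big|^2\le\frac Cn\sum_{D_j}u_i^2 .$$
By the independence of $\xi_1$ and $\xi_2$, the sum $\sum w_i\nu_1(X_i)\nu_2(X_i)$ has second moment at most $CK/n^2$. The other terms of $\sum w_i\delta_1(X_i)\delta_2(X_i)$ have second moments $O(K^{-4s}+K^{-2s}/n)$.

The variables $\bar\delta$ and $\sum w_i\delta_l(X_i)$ are each a deterministic $O(K^{-s})$ term plus a linear form in the errors with variance $O(1/n)$. Their $L^4$ norms are thus $O(K^{-s})$, and the terms involving $\bar\delta$ have second moments $O(K^{-4s})$. As $K^{-4s}\le K/n^2$, the whole sum is small.

(d) We have $(\sum w_iz_i)^2\le CN^{-1}\sum z_i^2$. Given the pilot, $\alpha_1$ is independent of $D_j$. By (A.4) and (A.7), the contribution is at most a constant times
$$K(n^{-1}+rn^{-1/2})+n\lambda^4(r+n^{-1/2})+n\lambda^6 .$$
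This is $o(1)r+O(K/n)$ by (A.1).

*(v) The leading term.* Put $a_i=a_K(X_i)$. Given the design and all responses outside $D_j$, the $\eta_i$ with $i\in D_j$ are independent and centered. Their second moments are bounded by (A.3). Since $\sup|\hat a-a_K|=o(1)$ on $\mathcal D$, the sum $\sum_{D_j}(w_i-a_i/n)\eta_i$ is small.

Let $\mu(y)=E\{a_K(X)\mid e=y,\text{ pilot}\}$ for a new observation with residual $e$. This function is bounded. It is uniformly $o(1)$ on $|y|\le\log^2n$, by (A.2) and $Ea_K(X)=0$. Write
$$\frac1n\sum_{D_j}a_i\eta_i=U_j+\frac1n\sum_{D_j}\{\mu(e_i)\chi(e_i)-a_iq_\chi(d_i)\},\qquad U_j=\frac1n\sum_{D_j}\{a_i-\mu(e_i)\}\chi(e_i).$$
Given the other folds, the terms in braces in the middle sum are i.i.d. and centered. Their second moment is at most $o(1)\|\chi\|^2+C\alpha_0^2+\text{negligible}$, so that sum is small.

Under the same conditioning, the summands of $U_j$ are i.i.d. and centered, with second moment at most $Ea_K^2(X)\chi^2(e)$. Hence (A.3) and (A.4) give
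$$nE(U_j^2;\mathcal P_j)\le m^{-1}\big[\{1+o(1)\}Vr/\tau+C/n\big].$$

The folds $D_2,\dots,D_m$ share the pilot $D_1$. Condition on $D_1$ and on all residuals outside $D_1$. This fixes the function $\chi$ for each of these folds, and it leaves the covariates $X_i$, $i\notin D_1$, independent. Thus $U_2,\dots,U_m$ are conditionally independent and centered. We add $U_1$ by the triangle inequality and note that
$$\{(1-1/m)^{1/2}+m^{-1/2}\}^2<1+2m^{-1/2}.$$
Absorbing the small terms, we obtain for large $n$
$$\frac{n\tau}VE(R^2;\mathcal D)\le(1+\tfrac52m^{-1/2})\,r+CK/n .$$
With (A.5) and (A.6), this proves (3.1). Finally, (A.5) and (S2) give
$$nE\Big[\sum_i\{w_i-a(X_i)/n\}^2;\mathcal D\Big]\le CK/n,$$
which proves (3.2). ∎

**Proof of Theorem 2.** Truncating $T$ to the range of $\theta$ does not increase its risk, so let $T$ be bounded. Choose $u_0>0$ with $u_0\|a\|_s\le Q/2$. Let $u$ be independent of the design and the errors, with density $\omega(u)=u_0^{-1}\cos^2\{\pi u/(2u_0)\}$ on $[-u_0,u_0]$.

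Take the curve $g_0+ua$, where $\|g_0\|_s\le Q/2$ and $\theta(g_0)=0$. Its functional is $uV$. Put
$$S=\frac{\omega'(u)}{\omega(u)}+\sum_ia(X_i)\ell(\varepsilon_i).$$
Integration by parts in $u$, as in the van Trees inequality (Gill and Levit, 1995), gives $E(T-uV)S=V$. Also $ES^2=nV\tau+\pi^2/u_0^2$. Expanding the square yields
$$E\Big(T-uV-\frac S{n\tau}\Big)^2\le\frac V{n\tau}\Big\{\mathcal E_n(T,f)+\frac Cn\Big\}. \tag{A.10}$$
Because $\mathcal G$ is invariant under adding constants, (A.10) also holds when the errors have density $f_t$ and $\ell$ is the score of $f_t$.

Take $g_0=0$ and define
$$\Psi_i(y_1,\dots,y_n)=\frac nV\,E\big[(T-uV)\,a(X_i)\big],$$
where $T$ is evaluated at the responses $ua(X_k)+y_k$ and the expectation is over $u$ and the design. These functions do not involve $f$ or $t$.

Given the errors, the variables $a(X_i)/\sqrt V$ are orthonormal, and $E\{Sa(X_i)\mid\varepsilon_1,\dots,\varepsilon_n\}=V\ell_{f_t}(\varepsilon_i)$. By Bessel's inequality, the left side of (A.10) is at least
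$$\frac V{n^2}\sum_iE\{\Psi_i(\varepsilon_1,\dots,\varepsilon_n)-\psi_{f_t}(\varepsilon_i)\}^2 .$$
For a sample $z_1,\dots,z_{n-1}$, set
$$\hat\psi(y)=\frac1n\sum_i\Psi_i(z_1,\dots,z_{i-1},y,z_i,\dots,z_{n-1}).$$
Jensen's inequality completes the proof. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give, for large $n$,
$$\mathcal R_{n-1}(\mathcal F)-C/n\le\mathcal E_n(\mathcal F)\le(1+3m^{-1/2})\mathcal R_{(m-3)N}(\mathcal F)+Cn^{-\rho}.$$
The sequence $\mathcal R_k(\mathcal F)$ is nonincreasing. The index $(m-3)N$ runs through all large multiples of $2(m-3)$, and $(m-3)N/n\to1-3/m$. Multiply by $n^\alpha$, take lower or upper limits, and let $m\to\infty$. ∎

**Proof of Theorem 3.** We reduce the problem to a signal detection bound of the classical type (Ingster and Suslina, 2003).

Choose an interval on which $a$ has one sign and is bounded away from zero. Divide it into $J=\lceil C_1n^{2/(4s+1)}\rceil$ cells of length $h$. In cell $k$, take a weighted difference $\varphi_k$ of two disjoint smooth bumps such that
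$$\int\phi\varphi_k=0,\qquad \sup|\varphi_k|\le Ch^s,\qquad \int\varphi_k^2\ge ch^{2s+1}.$$
The weights are comparable because $|\phi|\asymp1$ on the interval. After multiplication by a small constant, every $\Delta_\xi=\sum_k\xi_k\varphi_k$ with $\xi\in\{-1,1\}^J$ satisfies $\|\Delta_\xi\|_s\le Q/2$.

Let $P_0$ and $P_\xi$ be the laws of $(u,X_i,Y_i-ua(X_i))_{i\le n}$ for $g_0=0$ and $g_0=\Delta_\xi$. Let $\bar P$ be the uniform mixture of the $P_\xi$. By (A.2),
$$\int f_tf_{t'}/f=1+\tau tt'+O(h^{3s})\qquad\text{for }|t|,|t'|\le Ch^s .$$
Consequently,
$$1+\chi^2(\bar P,P_0)\le e^{Cnh^{3s}}\prod_k\cosh\Big(n\tau\int\varphi_k^2p\Big)\le\exp(Cnh^{3s}+Cn^2h^{4s+1}).$$
Since $nh^{3s}\to0$, the right side is at most $2$ for large $C_1$ and $n$. The two error probabilities of any test of $P_0$ against $\bar P$ then sum to at least $1/2$.

Let $\sigma^2$ be the right side of (A.10), and define
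$$W=T-uV-\frac{\omega'(u)}{n\tau\,\omega(u)}-\frac1n\sum_ia(X_i)\,\psi\{Y_i-ua(X_i)\}.$$
Under $P_0$, (A.10) gives $EW^2\le\sigma^2$. Under $P_\xi$, it gives $E(W+H)^2\le\sigma^2$, where
$$H=\frac1n\sum_ia(X_i)\big[\psi\{\varepsilon_i+\Delta_\xi(X_i)\}-\psi(\varepsilon_i)\big].$$
We have $\mathrm{Var}(H)\le Ch^{2s}/n$. By (A.8) and $\int\phi\Delta_\xi=0$,
$$EH=\tfrac12\kappa\int\phi\Delta_\xi^2+O(h^{3s}).$$
As $\kappa\ne0$, we obtain $|EH|\ge2\epsilon$ with $\epsilon=c'h^{2s}$ and $c'>0$.

Apply the testing bound to the test $|W|>\epsilon$. Chebyshev's inequality gives
$$\tfrac12\le(3\sigma^2+Ch^{2s}/n)/\epsilon^2 .$$
Since $nh^{2s}\to\infty$, it follows that $\sigma^2\ge\epsilon^2/7$ for large $n$. Hence $\mathcal E_n(T,f)\ge cnh^{4s}-C/n$, and $nh^{4s}\asymp n^{-\rho}$. ∎

The exponent in the next lemma is the usual one for estimating a first derivative; see Wibisono, Wu and Yang (2024) for scores of lower smoothness. We include a proof because we need our particular class and a bound without logarithmic factors.

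**Lemma 4** *For $\beta\ge2$, $\mathcal R_n(\mathcal F_\beta)\asymp n^{-2\beta/(2\beta+3)}$.*

**Proof of Lemma 4.** Let $h\asymp n^{-1/(2\beta+3)}$ with $1/h$ an integer.

For the upper bound, take a $C^1$ kernel supported on $[-1,1]$ whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. From half of the sample, form the kernel estimates $\hat f(y)$ of $f(y)$ and $\hat f_1(y)$ of $f'(y)$ with bandwidth $h_y=h(1+|y|)$. Let $\Lambda(y)=C(1+|y|)$ bound all the scores in the translated class.

For $|y|\le\log^2n$, let $\hat\ell(y)$ minimize $|\hat f_1(y)+t\hat f(y)|$ over $|t|\le\Lambda(y)$. Put $\hat\ell=0$ elsewhere. Comparison with $t=\ell(y)$ gives
$$f|\hat\ell-\ell|\le2\big(|\hat f_1-f'|+\Lambda|\hat f-f|\big).$$
On the kernel window, $f\asymp f(y)$, and the Hölder norms of order $\beta$ of $f$ and $f'$ are at most $C(1+|y|)^Cf(y)$. Both biases are therefore at most $Ch^\beta(1+|y|)^Cf(y)$. The variances are at most $Cf(y)/(nh_y)$ and $Cf(y)/(nh_y^3)$. Hence
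$$E\int(\hat\ell-\ell)^2f\le Ch^{2\beta}+\frac C{nh^3}\int\frac{dy}{(1+|y|)^3}+\frac L{nh}\le Ch^{2\beta}.$$
Let $\hat\tau$ be the average of $\hat\ell^2$ over the other half of the sample, truncated below at the lower bound for $\tau$ in Lemma 1. Then $E(\hat\tau-\tau)^2\le Ch^{2\beta}$, and $\hat\psi=\hat\ell/\hat\tau$ attains the rate.

For the lower bound, let $f_0$ be the standard normal density. Let $k_0\neq0$ be smooth and supported in $(0,1)$, with integral zero. For $\xi\in\{-1,1\}^{1/h}$, set
$$f_\xi(y)=f_0(y)+c_1h^{\beta+1}\sum_{k=0}^{1/h-1}\xi_k\,k_0(y/h-k).$$
For small $c_1$, each $f_\xi$ is a translate by $o(1)$ of a member of $\mathcal F_\beta$. Changing one sign gives a chi-square divergence of at most $Cc_1^2h^{2\beta+3}$ per observation. It changes the score only in one cell, by a squared $L^2$ distance of order $h^{2\beta+1}$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives a risk of at least $ch^{2\beta}$ for estimating $\ell_{f_\xi}$.

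Finally, write $f_\xi=f_0(1+u)$. Integration by parts gives
$$\tau_{f_\xi}=1+O(\sup|u|+\sup|u'|^2)=1+O(h^{\beta+1}).$$
The same lower bound therefore holds for $\psi_{f_\xi}$. ∎

**Proof of Theorem 4.** The upper bound follows from Theorem 1 and Lemma 4. Theorem 2 and Lemma 4 give the first term of the lower bound.

For the second term, take $f=f_0(1+tu)$, where $u$ is odd, smooth and compactly supported, with $\int u'''f_0\ne0$. Then
$$\tfrac12\int\ell_f^3f=\int\ell_f''f=-t\int u'''f_0+O(t^2),$$
which is nonzero for small $t\ne0$. After centering, $f$ belongs to $\mathcal F_\beta$, so Theorem 3 applies.

The last assertion holds because $2\beta/(2\beta+3)<\rho$ exactly when $\beta<3s-3/4$. ∎

## Appendix B: Conditions and Proof of Theorem 5

**Conditions:**

1. The observations are i.i.d., $(X,Z)$ is independent of $\varepsilon$, and $p$ is bounded away from zero and infinity on $[0,1]$.
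2. $Z$ is bounded and $\Sigma$ is nonsingular.
3. $(\phi_1,\phi_2)\ne0$ and $\int\phi_2=0$. The function $\phi_2/p$ and the coordinates of $M$ have finite $\|\cdot\|_s$ norm, where $s>3/4$.
4. $g\in\mathcal G$, $|\gamma|\le Q$ and $f\in\mathcal F_2$.

**Proof of Theorem 5.** Direct calculation gives
$$E\big[a(X,Z)\{g(X)+Z'\gamma\}\big]=\theta,\qquad Ea(X,Z)=0,\qquad V>0 .$$
The function $a$ is the sum of a function of $x$ with smoothness $s$ and a linear function of $z$. Small multiples of $a$ therefore lie in the parameter set, and the proof of Theorem 2 applies with $(X,Z)$ in place of $X$.

For Theorem 1 it suffices to verify (S1)–(S3) for the enlarged space. Property (S2) is immediate. Let $\Pi_X$ be the population projection on the piecewise polynomials. The vector $Z-\Pi_XZ$ is bounded, and its second moment matrix is at least $\Sigma$. Appending an orthonormalized version of it to $B$ gives (S1). It also gives (S3) for $\Pi$, which is the sum of $\Pi_X$ and the projection on this vector.

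The same decomposition holds for $\hat\Pi$. When $\|\hat G-I\|\le1/2$, the vector $Z-\hat\Pi_XZ$ is bounded. Its coordinates belong to the enlarged space, so its empirical second moment matrix is at least $\Sigma/2$. This proves (S3) for $\hat\Pi$.

The eigenvalue safeguard of Section 2 is applied to the Lebesgue-orthonormal polynomial basis augmented by $z$. The population Gram matrix of that basis has eigenvalues bounded away from zero and infinity, so the safeguard is inactive on $\mathcal D$. Theorem 1 and Corollary 1 follow.

If $\phi_2\ne0$, construct the bumps in the proof of Theorem 3 from $\phi_2$. Since $E\{a(X,Z)\mid X\}=\phi_2(X)/p(X)$, we again have
$$EH=\tfrac12\kappa\int\phi_2\Delta_\xi^2+O(h^{3s}),$$
and the rest of that proof is unchanged. Theorem 4 then follows as before.

If $\phi_2=0$ and $\beta\le3s-3/4$, then $n^{-\rho}\le n^{-2\beta/(2\beta+3)}$. Theorems 1 and 2 and Lemma 4 give the stated order. ∎
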